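# Outrunning the Red Queen

Claude

*Autonomous unpublished manuscript*

## Fourteen Individuals Suffice for Semi-Algebraic Pie Games in Every Dimension

**ABSTRACT**

Can a small population make lasting progress in an intransitive game by mutation and comparison alone? We answer this for *pie games*: symmetric, noise-free games on $\mathbb R^d$ in which $y$ beats $x$ when $y-x$ lies in an unknown semi-algebraic cone. Mutations are uniform in the unit ball. We give one algorithm, storing fourteen individuals and a few numerical variables, that succeeds with probability one in every such game. For all large $t$, its champion at time $t$ beats every strategy within distance $ct$ of the start, where $c>0$ depends on the game and the run. When the cone has flat faces, the same population can pursue a dense set of directions of progress, each at linear speed. The algorithm keeps its individuals far apart, and this cannot be avoided: in an explicit game in every odd dimension, a population of bounded diameter needs more than $d/2$ members to progress at linear speed. We also show that the teacher-learner algorithm of Funes and Pujals, which was claimed to avoid the Red Queen effect in all planar pie games, can run forever in a losing direction.

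**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Coevolution, Red Queen effect, pie games, bounded memory, teacher-learner.

## 1. INTRODUCTION

A coevolutionary algorithm can test a new individual only against those it has kept. In an intransitive game such tests say little about the ones it has discarded, and a long series of victories may lead nowhere. This is the Red Queen effect [5].

One remedy is to forget less. Ficici [9] and de Jong [6] obtain monotonic progress, with respect to suitable solution concepts, from memories that may grow without bound. Runtime analysis has since shown that particular population algorithms solve particular families of finite games [1, 12, 13]. We ask what a population of *constant* size can guarantee when the game is unknown and progress has no end.

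Numbers games [17] are the standard minimal model of intransitivity. Funes and Pujals [10] studied a planar family of them, the pie games, and reached three conclusions. First, they stated with a sketch of proof that two teachers and a learner always avoid the Red Queen effect, by a mechanism they also saw in Delphi [7]. Second, after examining several algorithms, they proposed that separate populations can do something a single population cannot. Third, they left open whether an algorithm can find and explore all the directions of progress.

We take up all three, in every dimension and allowing curved slices.

- The first statement is false (Theorem 3). To our knowledge this leaves no proof, even in the plane, that a bounded population can succeed in all pie games. Our main result is that fourteen individuals can, at linear speed, whatever the dimension and the number of slices (Theorem 8).
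- The second is true in the following form. No algorithm that keeps at most $d/2$ individuals within a bounded distance of each other achieves linear progress in all pie games of odd dimension $d$ (Theorem 2).
- The open question has a positive answer for games with flat slices, which include all those of [10]. A weaker form holds for curved slices (Theorem 12).

The main step is to show that wins and losses suffice for *extrapolation*. Given an individual $x$ and a mutant $x'$, we construct in time $O(N)$ an individual at $x+N(x'-x)+o(N)$, up to directions that do not affect the game. Differential evolution [15] obtains such points by arithmetic on coordinates. Our algorithm never sees a coordinate.

Several ingredients have precedents. The basic step is the acceptance rule of [10], used with a single teacher. Vectors are assembled by random Kaczmarz projections [11, 16]. Simulating strong operators with weak ones is a theme of black-box complexity [8], and holding a direction without a compass has been studied for automata with pebbles [14]. Lower bounds on population size in a different model, with recombination and no opponents, appear in [4].

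## 2. PIE GAMES IN ANY DIMENSION

### 2.1 Positive Regions

*Definition 1.* A *pie game* in $\mathbb R^d$, $d\ge2$, is given by its *positive region* $C^+$. This is an open semi-algebraic cone, disjoint from $C^-=-C^+$, such that every point of $\Gamma=\mathbb R^d\setminus(C^+\cup C^-)$ lies on the boundary of both. We say that $y$ *beats* $x$ if $y-x\in C^+$. The game is *flat* if $\Gamma$ lies in finitely many hyperplanes.

The cone need not be convex or connected. For $d=2$ these are the symmetric pie games of [10], and all are flat. Every nonzero homogeneous polynomial $p$ of odd degree gives a pie game, with $C^+$ the interior of $\{p\ge0\}$.

Call $u$ *neutral* if $C^++\mathbb Ru=C^+$. Let $V$ be the orthogonal complement of the neutral vectors, and let $\Pi$ be the orthogonal projection onto $V$. No comparison can distinguish $y$ from $\Pi y$.

Let $g$ be the signed distance to $\Gamma$, positive on $C^+$. The *clearance* $\mathrm{cl}(z)$ is the supremum of the $r$ for which $g$ is $C^2$ on the ball $B(z,r)$ with $\|\nabla^2g\|\le1/r$ there. It is zero if there is no such $r$. Both $g$ and $\mathrm{cl}$ are semi-algebraic, 1-Lipschitz, positively homogeneous of degree one and invariant under neutral translations. Put

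$$\Sigma=\{z\in\Gamma:\mathrm{cl}(z)=0\},\qquad \mathcal N=\{\nabla g(z):z\in\Gamma\setminus\Sigma\}.$$

Thus $\mathcal N$ consists of the unit normals that point to the winning side. The letters $c,C$ denote positive constants that may depend on the game.

LEMMA 1. *The set $\Sigma$ has dimension at most $d-2$, and $\mathcal N$ spans $V$. There is $a\in(0,1]$ such that every $z\in\Gamma$ with $|z|\le R$ and $\mathrm{cl}(z)\le\varepsilon R$ lies within $C\varepsilon^aR$ of $\Sigma$.*

*Proof.* Outside a set of dimension at most $d-2$, the semi-algebraic set $\Gamma$ is locally a smooth hypersurface [3]. It has $C^+$ and $C^-$ on its two sides, so $g$ is smooth there.

Clearly $\mathcal N\subset V$. If $u\perp\mathcal N$, then $u$ is tangent to $\Gamma\setminus\Sigma$. A line in direction $u$ that misses $\Sigma$ is therefore contained in $\Gamma$ or disjoint from it. Such lines are dense, so the closure of $C^+$ is invariant along $u$. So is its complement $C^-$, and $u$ is neutral.

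The Łojasiewicz inequality [3, §2.6] says that if $f_1,f_2$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^a$. Apply it to $\min(\mathrm{cl},1)$ and $\mathrm{dist}(\cdot,\Sigma)$ on $\Gamma\cap\{|z|\le1\}$, and rescale. If $\Sigma$ is empty, then $\mathrm{cl}\equiv\infty$ and there is nothing to prove. ∎

We also use the following *covering bound* [18, Ch. 5]. The part of a $k$-dimensional semi-algebraic set inside a ball of radius $R$ can be covered by $C(R/\varepsilon)^k$ balls of radius $\varepsilon\le R$. Here $C$ depends only on $d$ and on the number and degrees of the defining polynomials.

### 2.2 Algorithms and Progress

*Definition 2.* An algorithm with *population $\mu$* has $\mu$ registers, each holding a point of $\mathbb R^d$, initially $0$. In one unit of time it does one of the following:

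1. Copy one register to another.
2. Mutate a register by adding an independent uniform vector of the unit ball.
3. Compare two registers and learn the result.

Its choices may depend on $d$, on random bits and on past results. It cannot read coordinates. One register holds the *champion* $y_t$.

Offspring under evaluation and archived individuals all count towards $\mu$. Copies are regarded as the same individual. Draws between different individuals have probability zero.

*Definition 3.* The *margin* of $y$ is $\max(g(y),0)$, the radius of the largest open ball about $0$ all of whose points $y$ beats. A run makes *steady progress* if $\liminf_t g(y_t)/t>0$.

Every individual alive by time $s$ has norm at most $s$. Hence no margin can grow faster than linearly. Under steady progress, the champion at a late time $t$ beats everything that lived, or could have lived, before time $ct$. This excludes the Red Queen property of [10], in which early champions defeat infinitely many later ones.

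## 3. CAN ONE POPULATION DO IT?

The single-population algorithms of [10] keep all their individuals within a bounded number of mutations of each other. We retain only the geometric consequence.

*Definition 4.* A run is *cohesive* if the diameter of its population is bounded in time. For odd $d$, the *parity game* has positive region $\{x_1x_2\cdots x_d>0\}$.

THEOREM 2. *In the parity game, an algorithm with population $\mu\le d/2$ has probability zero of making steady progress in a cohesive run.*

*Proof.* We show that the population is repeatedly at risk of being exchanged for its mirror image, with no change in any comparison.

Conditioning on the random bits, we may take the algorithm to be deterministic. In a cohesive run the champion takes bounded steps, so under steady progress it eventually stays in one orthant. Suppose the theorem fails. Then there are a sign vector $e$ and constants $\Delta\ge1\ge c>0$ for which the following hold together with positive probability:

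- the event $E$ that $e_iy_{t,i}\to\infty$ for every $i$;
- the diameter never exceeds $\Delta$;
- $|y_t|\ge ct$ for all large $t$.

Let $u(X,h)$ be the probability of $E$ starting from population $X$ and history of results $h$. It is invariant under translations of $X$. By Lévy's zero-one law, $u(X_t,h_t)\to1$ almost surely on $E$. Let $\phi$ be any map that reverses the first two coordinates and then translates. It preserves the game and the mutation law, and sends $E$ to a disjoint event. So, on $E$,

$$u(X_t,h_t)\to1,\qquad u(\phi X_t,h_t)\to0.\tag{1}$$

*Step 1: a recurring episode.* Divide time into blocks of $G\ge4\Delta/c$ operations. A block *renews* the population if no individual present at its start survives to its end. The champion moves at most $G+\Delta$ in any block, and at most $2\Delta$ in a block that does not renew. Renewing blocks therefore have lower density at least $c/4$.

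Call a birth *$\eta$-bad* if the mutation is longer than $1-\eta$, or if in some coordinate the newborn is within $\eta$ of an individual present just before the birth. Given the past, this has probability at most $C\eta$. By the martingale strong law, $\eta$-bad births have upper density at most $C\eta$, for all rational $\eta$. Fix a run with all the properties so far.

Choose $\eta$ so small that *good* blocks, those that renew and have no $\eta$-bad birth, have lower density at least $c/8$. Put $\beta=1-\eta/(2G+2\Delta)$ and choose $m$ with $\beta^m\Delta<1/(4\sqrt d)$.

Group the blocks into windows of $\lceil16(m+2)/c\rceil$ blocks. Windows with at least $m+2$ good blocks have lower density at least $c/16$. For small enough $\eta'$, infinitely many of them also have no $\eta'$-bad birth. In each such window, the *episode* runs from the end of the first good block through the next $m+1$ good blocks, which we number $1,\dots,m+1$.

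Translate each episode so that it starts with the champion at $0$. Along a subsequence, the episodes have the same operations, results and good blocks, and all their positions converge. Every individual in an episode was born in its window. So in the limit episode, different coexisting individuals differ in every coordinate, all mutations are shorter than $1$, and the results are unchanged. Let $X$ be its initial population.

*Step 2: shrinking.* We relocate the newborns of the limit episode without changing any result. Let $S_j$ be the homothety of ratio $\beta$ centered at the champion's position at the start of good block $j$. An individual born between the starts of good blocks $j$ and $j+1$ has *generation* $j$. Move it from $x$ to $S_1\circ\dots\circ S_j(x)$. Earlier individuals have generation $0$ and stay in place.

Consider a newborn $x$ of generation $j$ and an individual $x'$ present just before its birth. If $x'$ also has generation $j$, their difference is multiplied by $\beta^j$. Otherwise, since good blocks renew, $x'$ has generation $j-1$ and $x$ is born inside good block $j$. The difference then becomes $\beta^{j-1}(S_jx-x')$, and $|S_jx-x|\le\eta/2$. In both cases all coordinate signs are preserved and mutations remain shorter than $1$.

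At the start of the last block, the new population $Z$ has diameter less than $1/(4\sqrt d)$.

*Step 3: merging.* Choose $\phi$ so that $Z$ and $\phi Z$ lie in one open axis-parallel cube $Q$ of diameter $1$, and all their points differ in every coordinate. Applying $\phi$ to Step 2 gives a second run, from $\phi X$ to $\phi Z$, with the same results.

During the last block we put each newborn at the *same* point of $Q$ in both runs. This point needs prescribed results against at most $2\mu\le d$ points $p_1,p_2,\dots$ of $Q$, which differ in every coordinate. Put its $i$th coordinate just above or just below that of $p_i$, and choose any remaining coordinates generically. Switching the $i$th choice changes the result against $p_i$ and no other, so every prescription can be met. The point is within distance less than $1$ of its parent in both runs. Since the block renews, the two runs end with the same population.

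All the constraints used are strict. They therefore persist when $X$ is perturbed and each newborn ranges over a small ball, the balls of the last block being common to both runs. On these balls the joint density of the newborns is a positive constant.

Hence, for large $t$ in our subsequence, the laws of the final population and history, started from $(X_t,h_t)$ and from $(\phi X_t,h_t)$, share a component of mass $\delta>0$ independent of $t$. This gives $|u(X_t,h_t)-u(\phi X_t,h_t)|\le1-\delta$, contradicting (1). ∎

### 3.1 Comments

The algorithm in Theorem 2 may know the game and remember every result. What it lacks is a distant opponent. The theorem does not cover algorithms that keep remote ancestors, or cohesive populations with more than $d/2$ members.

## 4. TEACHER-LEARNER DYNAMICS

### 4.1 TL(2,1)

The algorithm TL(2,1) of [10] starts a learner $L$ and teachers $T_1,T_2$ at $0$. It mutates all three, and accepts the mutants if both $T_i'$ beat $L$ and $L'$ beats both $T_i'$. Theorem 11 of [10] states that it never has the Red Queen property in a pie game. The teachers can indeed hold the learner to a course, but the course may be a losing one.

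THEOREM 3. *Consider the planar pie game whose positive sectors, in degrees, are*
$$(0,4),\quad(86,90),\quad(135,180),\quad(184,266),\quad(270,315).$$
*With positive probability, every learner of TL(2,1) beats all sufficiently late learners.*

*Proof.* We count accepted steps. Suppose that $L-T_1=(\ell_1,\gamma_1)$ and $L-T_2=(\gamma_2,\ell_2)$, with $\ell_i\ge100$ and $0<\gamma_i<1$. Then comparisons with the first teacher are decided by the second coordinate, and vice versa.

Let $X$ be the learner's mutation and $Y$ that of $T_1$. The conditions involving $T_1$ read $\gamma_1<Y_2<\gamma_1+X_2$, and those for $T_2$ are symmetric. So the new $\gamma_i$ lie in $(0,1)$, and an accepted $Y_1$ has mean zero.

An accepted $X$ lies in the positive quarter disc. Its density there is proportional to $w_1(X_2)w_2(X_1)$, where $w_i(s)=\Pr(\gamma_i<\xi<\gamma_i+s)$ and $\xi$ is one coordinate of a mutation. Each $w_i$ is concave, so $s\le w_i(s)/w_i(1)\le1$. The density is thus at least $4X_1X_2/\pi$, and

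$$E X_i\ge\frac4{15\pi}>0.08>\tan4^\circ .$$

Both $\ell_i$ therefore have bounded increments and drift above $0.08$. If they start large enough, Azuma's inequality shows that with positive probability neither ever falls below $100$. On that event, for each $k$ and all large $j$, both coordinates of $L_j-L_k$ lie between $0.08j$ and $j$. This vector is in the negative sector $(4,86)$.

It remains to reach such a start. With $b=0.01$, the positions
$$L_j=(jb,jb),\qquad T_{1,j}=(-\tfrac12,(j-\tfrac12)b),\qquad T_{2,j}=((j-\tfrac12)b,-\tfrac12),\qquad j\ge1,$$
satisfy all acceptance conditions strictly, and make both $\ell_i$ arbitrarily large. A neighborhood of any finite part of this sequence has positive probability. ∎

### 4.2 One Teacher

We will use a teacher and a learner only as a means of moving in a straight line.

NOTATION 4. *From now on $N$ is a large parameter, $K=\lceil(\ln N)^2\rceil$ and $\Lambda=\exp\sqrt{\ln N}$. The symbol $\tilde O$ hides powers of $K$. An event of probability $O(e^{-cK})$ is called negligible. Note that $\Lambda$ outgrows every power of $K$, while every fixed power of $\Lambda$ is $N^{o(1)}$.*

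*Definition 5.* A pair $(L,T)$ is a *link with clearance $r$*, where $r>1$, if $|g(L-T)|\le1$ and $\mathrm{cl}(L-T)\ge r$. Its *normal* is $\nabla g(L-T)$.

The normal belongs to $\mathcal N$, since $\nabla g$ is constant along the segment to the nearest point of $\Gamma$. As $g$ is odd, $(T,L)$ is also a link, with the same normal.

*Definition 6.* In a *forward lesson*, $L'$ is obtained from $L$ by one mutation and $T'$ from $T$ by two. The pair is replaced by $(L',T')$ if $T'$ beats $L$ and $L'$ beats $T'$. A *backward lesson* requires the opposite result in both comparisons.

A lesson takes bounded time and two spare registers.

LEMMA 5. *There is $\kappa>0$, depending only on $d$, with the following property. Give $M\le r^2/K^4$ forward lessons to a link with clearance $r$ and normal $n$. Outside a negligible event, the pair remains a link with clearance $r/2$, and for every $j\le M$ each member is displaced in the first $j$ lessons by*
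$$j\kappa n+O\big(K\sqrt M\,(1+M/r)\big).$$
*Backward lessons do the same with $-n$.*

*Proof.* Suppose first that $g$ is linear. Let $\gamma=g(L-T)$ be the *gap*. Let $\xi_1,\xi_2$ be the normal components of the teacher's mutations and $\xi_3$ that of the learner's, and put $\zeta=\xi_1+\xi_2-\gamma$. The lesson is accepted when $0<\zeta<\xi_3$, and the new gap is then $\xi_3-\zeta$.

The density of $\zeta$ on $(0,\frac12)$ is bounded below, uniformly for $|\gamma|\le1$. So the acceptance probability $q(\gamma)$ and the mean gain $b(\gamma)=E[\xi_3;\text{accepted}]$ are bounded below, and the transition kernel $Q$ of the gap satisfies Doeblin's condition.

Let $\kappa$ be the stationary mean of $b$. Then $h=\sum_{j\ge0}(Q^jb-\kappa)$ is bounded and $h-Qh=b-\kappa$. Equivalently,
$$q(\gamma)h(\gamma)=b(\gamma)-\kappa+E[h(\xi_3-\zeta);\text{accepted}].$$
The law of $(\zeta,\xi_3)$ is Lipschitz in $\gamma$ in total variation, so $h$ is Lipschitz. Also, given the $\xi_i$, the tangential parts of the mutations have mean zero.

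In general, write $D_j=L_j-T_j$, $\gamma_j=g(D_j)$ and $\nu_j=\nabla g(D_j)$, and stop if $|D_j-D_0|>r/2$. An accepted lesson leaves a gap in $(0,1)$, because $g$ is 1-Lipschitz. By Taylor's formula, the decision in a lesson agrees with that of the linear game with gap $\gamma_j$ and normal $\nu_j$, except with probability $O(1/r)$. When they agree, the new gaps differ by $O(1/r)$. Moreover $\nu_{j+1}-\nu_j=O(1/r)$. Consequently
$$D_j-\gamma_j\nu_j\qquad\text{and}\qquad L_j+h(\gamma_j)\nu_j-\kappa\sum_{i<j}\nu_i$$
have bounded increments with conditional means $O(1/r)$.

By Azuma's maximal inequality, outside a negligible event both change by $O(K\sqrt M+M/r)=O(K\sqrt M)$, which is $o(r)$. So the process is not stopped, and $\nu_j=n+O(K\sqrt M/r)$. The estimate follows. Exchanging $C^+$ and $C^-$ gives the backward case. ∎

To *move a link by $s$* is to give it $\lfloor|s|/\kappa\rfloor$ lessons, forward or backward according to the sign of $s$.

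### 4.3 Finding a Teacher

A random normal, depending on $N$, is *spread* if for every $n\in\mathcal N$ and $\varepsilon>0$ its probability of being within $\varepsilon$ of $n$ stays bounded below as $N\to\infty$.

The procedures of this section have parameters $R,H$ with $H\ge\Lambda$ and $H^2\le R\le N$. Put $\tau=\lceil RH^4\rceil$.

*Definition 7.* SEARCH$(x)$ repeats the following trial until it stops. Mutate a copy of $x$ for $2\tau$ steps, comparing it with $x$ each time. Whenever the result changes at a step after the $\tau$th, stop and return the copy with probability $1/(K\sqrt\tau)$.

LEMMA 6. *Except with probability $\tilde O(H^{-a})$, SEARCH$(x)$ takes time $\tilde O(\tau)$ and returns an individual linked to $x$ with clearance $\sqrt\tau/H$. The normal is spread.*

*Proof.* Let $S_j$ be a sum of $j$ mutations. By the local limit theorem [2, §19], the density of $S_j/\sqrt j$ converges uniformly to a Gaussian density. Splitting the sum into halves and applying Hoeffding's inequality then bounds the density of $S_j$ by $Cj^{-d/2}e^{-c|z|^2/j}$. With the covering bound this gives
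$$\Pr(|g(z+S_j)|\le1)\le C/\sqrt j\qquad\text{for all }z\text{ and }j\ge1.$$

Let a trial run to its end, putting a *mark* wherever it would stop. A mark at step $j$ requires $|g(S_j)|\le1$. So the number $W$ of marks satisfies
$$EW\le \frac CK,\qquad E\,W(W-1)\le\frac{C}{K^2\tau}\sum_{\tau<i<j\le2\tau}\frac1{\sqrt{\tau(j-i)}}\le\frac C{K^2}.$$

Fix $z\in\Gamma\setminus\Sigma$ and a small $\varepsilon>0$, and let $W'$ count the marks in $\sqrt\tau B(z,\varepsilon)$. The part of $\sqrt\tau B(z,\varepsilon/2)$ where $-\frac14<g<0$ has volume at least $c\tau^{(d-1)/2}$. From there the next step crosses $\Gamma$ with probability at least $c$. Hence $EW'\ge c/K$, and
$$\Pr(W=W'=1)\ge EW'-E\,W(W-1)\ge c/(2K).$$
Dividing by $\Pr(W\ge1)\le C/K$ shows that the normal is spread. It is also negligible that more than $K^2$ trials are needed.

Finally, outside a negligible event the walk stays within $R'=K\sqrt\tau$ of $0$. By Lemma 1, a mark of clearance below $\sqrt\tau/H$ then lies within $CH^{-a}R'$ of $\Sigma$. These points are covered by $CH^{a(d-2)}$ balls of radius $CH^{-a}R'$. In each ball, $\{|g|\le1\}$ has volume at most $C(H^{-a}R')^{d-1}$. The total volume is $\tilde O(H^{-a}\tau^{(d-1)/2})$, so the expected number of such marks in $K^2$ trials is $\tilde O(H^{-a})$. ∎

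The time taken by SEARCH is at least the square of the clearance it provides. To do better, we use its links for transport.

*Definition 8.* In a *flight of range $s\le R$*, an individual $L$ obtains a partner from SEARCH$(L)$, the link is moved by $us$ with $u$ uniform in $[-1,1]$, and the partner is discarded.

By Lemmas 5 and 6, except with probability $\tilde O(H^{-a})$, a flight with normal $n$ follows a straight segment with displacement $usn$, to within $\tilde O(R/H)$. By translation invariance, the normals and the numbers $u$ of successive flights are all independent.

*Definition 9.* LINK$(x)$ repeats the following attempt until it stops. A copy $L$ of $x$ makes $K$ flights of range $R/K^2$, and then $d+1$ flights of range $R$. Throughout the last flight, compare $L$ with $x$ before and after every lesson. Stop and return $L$ as soon as the result changes.

LEMMA 7. *Except with probability $\tilde O(H^{-a})$, LINK$(x)$ takes time $\tilde O(RH^4)$ and returns a link $(L,x)$ with clearance $R/H$. The normal is spread.*

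*Proof.* Take $x=0$ and fix a basis $n_1,\dots,n_e$ of $V$ in $\mathcal N$.

Let $n=\nabla g(z)$ with $z\in\Gamma\setminus\Sigma$. Replacing $z$ by a small positive multiple of $\Pi z$, we may assume that $z=\sum u_in_i$ with all $|u_i|<\frac12$. For small $\varepsilon$, the segment from $z-\varepsilon n$ to $z+\varepsilon n$ crosses $\Gamma$, and $g$ is $\mp\varepsilon+O(\varepsilon^2)$ at its ends.

The first $K$ flights move $L$ by $o(R)$. With probability bounded below, the normals and numbers $u$ of the other flights are such that the last one begins by tracing $R$ times this segment, to within $\varepsilon R/10$. The attempt then stops within $2\varepsilon R$ of $Rz$, with normal $n+O(\varepsilon)$. So the normal is spread, and it is negligible that more than $K$ attempts are needed.

Any stop has $|g(L)|\le1$, since a lesson moves $L$ by less than $1$. Let $Y\in V$ be the sum of the ideal displacements before the last flight, and let $n'$ be the normal of that flight. If the clearance at the stop is below $R/H$, Lemma 1 puts $Y$ within $\tilde O(RH^{-a})$ of $(\Sigma\cap V)+\mathbb Rn'$. This set has dimension at most $e-1$, and its complexity is bounded independently of $n'$.

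Outside a negligible event, the first $K$ normals include a basis close to $n_1,\dots,n_e$. Given all the normals, $Y$ then has density $\tilde O(R^{-e})$ on $V$. Since $|Y|=O(R)$, the covering bound gives probability $\tilde O(H^{-a})$. ∎

## 5. FOURTEEN INDIVIDUALS

THEOREM 8. *There is one algorithm with population $14$ that, in every pie game of every dimension $d\ge2$, has the following properties with probability one:*

1. *It makes steady progress.*
2. *With finitely many exceptions, every new champion beats all previous champions.*
3. *The direction of the champion converges. The limit is uniformly distributed on the unit vectors of $V\cap C^+$.*

The algorithm takes one successful mutation and magnifies it forever, by means of the following result.

THEOREM 9. *There is a procedure EXTEND$(N)$, independent of the game, that uses registers $O=0$ and $P$ without changing them, together with eleven others. In every pie game, for large $N$ and uniformly in $|P|\le1$, with probability $1-\tilde O(\Lambda^{-a})$ it takes time at most $CN$ and returns an individual at*
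$$N\,\Pi P+O(N/\sqrt\Lambda).$$

*Proof of Theorem 8.* Draw mutants of $O$ until one of them, $P$, beats $O$. For $k=1,2,\dots$, run EXTEND$(2^k)$ and copy its output $z_k$ into the champion register. Abandon any call that exceeds time $4^k$, putting $z_k=O$.

The failure probabilities are $O(e^{-c\sqrt k})$, which is summable. By the Borel–Cantelli lemma, round $k$ ends by time $O(2^k)$ and $z_k=2^k\Pi P+o(2^k)$. Since $g(\Pi P)=g(P)>0$, part 1 follows. Uniformly in $j<k$,
$$z_k-z_j=(2^k-2^j)\Pi P+o(2^k),$$
which gives part 2. Part 3 follows from the rotational symmetry of mutation. ∎

Sections 5.1–5.3 prove Theorem 9. Put $\rho=N^{0.6}$. We call LINK in two ways:

| link | $R$ | $H$ | clearance | time |
|---|---|---|---|---|
| *short* | $N^{0.81}$ | $N^{0.01}$ | $N^{0.8}$ | $\tilde O(N^{0.85})$ |
| *long* | $N/\Lambda^5$ | $\Lambda$ | $N/\Lambda^6$ | $\tilde O(N/\Lambda)$ |

We will use $\tilde O(1)$ long links, and $N^{o(1)}$ links and flights with $H=N^{0.01}$. All the exceptional events together have probability $\tilde O(\Lambda^{-a})$, and we leave them unmentioned below.

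Let $\|w\|=\sup_{n\in\mathcal N}|n\cdot w|$. By Lemma 1, $c|\Pi w|\le\|w\|\le|\Pi w|$. Using a fine finite net of $\mathcal N$, we see that a spread normal $n$ satisfies
$$\Pr\big(|n\cdot w|\ge0.9\|w\|\big)\ge c\qquad\text{for all }w.\tag{2}$$

### 5.1 Measuring

Let $(L,x)$ be a link with normal $n$ and clearance $N^{0.8}/2$, and let $|x'-x|=\tilde O(\rho)$. To *transfer* the link to $x'$, make a copy of the pair. Give the copy forward lessons if $x'$ beats $L$, and backward lessons otherwise. Stop when the result of its learner $L'$ against $x'$ changes. The *reading* $s$ is $\kappa$ times the signed number of lessons.

While $|L'-L|=\tilde O(\rho)$, Taylor's formula gives
$$g(L'-x')=n\cdot(L'-L)-n\cdot(x'-x)+\tilde O(N^{0.4}).$$
By Lemma 5, the transfer ends within $(|x'-x|+\rho)/\kappa$ lessons. At that moment $|g(L'-x')|\le1$, so
$$s=n\cdot(x'-x)+\tilde O(N^{0.4}),\qquad L'=L+sn+\tilde O(N^{0.4}).\tag{3}$$

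The pair $(L',x')$ is a link. It has lost only $\tilde O(\rho)$ of the clearance, and its normal is $n+\tilde O(N^{-0.2})$. Moving it by $s'=O(\rho)$ displaces $x'$ by $s'n+\tilde O(N^{0.4})$.

We can thus read and change the component of a vector along a random, unknown normal. Doing so repeatedly is Kaczmarz's method [11, 16].

LEMMA 10. *Let $|w_0|=O(\rho)$, and let $n_1,\dots,n_K$ be the normals of fresh short links. Suppose that*
$$s_j=n_j\cdot w_{j-1}+\tilde O(N^{0.4}),\qquad w_j=w_{j-1}-s_jn_j+\tilde O(N^{0.4}).$$
*Then $|w_j|=O(\rho)$ throughout, $|\Pi w_K|=\tilde O(N^{0.4})$, and $\sum s_j^2=|\Pi w_0|^2+\tilde O(N)$.*

*Proof.* Without the errors, each step is an orthogonal projection. Projections do not expand distances, so the actual and exact sequences stay within $\tilde O(N^{0.4})$ of each other. By (2), each exact step shortens $\Pi w$ by a fixed factor with conditional probability at least $c$. After $K$ steps its length is below $1$, outside a negligible event. The last claim follows from Pythagoras' theorem for the exact sequence. ∎

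This lets us *measure* $|\Pi(B-A)|^2$ to within $\tilde O(N)$, for disposable individuals $A,B$ at distance $O(\rho)$. Repeat $K$ times: draw a short link at $A$, transfer it to $B$ to get a reading $s$, and move the link at $A$ by $s$. Then add the squares of the readings.

### 5.2 Parallel Links

We want to carry two individuals at distance $\rho$ over a distance $N$ while controlling their difference. In a curved game a transfer is not accurate enough, because the two normals may differ by more than $\rho/N$. We therefore search for a better link and test it with the parallelogram law. Put $\theta=\rho/(N\Lambda)$.

LEMMA 11. *Let $(L,A)$ be a long link with normal $n$, and let $|B-A|=O(\rho)$. In time $N^{0.95+o(1)}$, without changing $L$, $A$ or $B$, one can find a link $(L^*,B)$ with clearance $N/(2\Lambda^6)$ whose normal $n^*$ satisfies $|n^*-n|\le2\theta$.*

*Proof.* Put $w=B-A$. Generate a candidate as follows:

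1. A copy $\tilde L$ of $L$ makes $d$ flights of range $R=K\rho$, with $H=N^{0.01}$. Let $J=\tilde L-L$.
2. Transfer the link $(A,L)$ to $\tilde L$, obtaining $(\tilde A,\tilde L)$.
3. Transfer the link $(\tilde L,\tilde A)$ to $B$, obtaining $(L^*,B)$.

Applying (3) twice,
$$(L^*-B)-(L-A)=(J-w)-\big(n\cdot(J-w)\big)n+\tilde O(N^{0.4}).$$
So the candidate has the required clearance, and
$$|n^*-n|\le\big(|\Pi(J-w)|+\tilde O(N^{0.4})\big)\Lambda^6/N.\tag{4}$$

With probability bounded below, the normals in step 1 include a basis close to a fixed basis of $V$. The ideal displacement then has density at least $c(K\rho)^{-\dim V}$ on the ball of radius $cK\rho$ about $0$ in $V$. It differs from $J$ by $\tilde O(N^{0.59})$. Hence $|\Pi(J-w)|\le\rho/(2\Lambda^7)$ with probability at least $\Lambda^{-8d}$, and in that case (4) gives $|n^*-n|\le\theta$.

To test a candidate, put $\ell=N^{0.95}$. Move copies of both links by $\ell$, and let $w_+$ be the difference between the copies of $B$ and $A$. Define $w_-$ in the same way with $-\ell$. By Lemma 5,
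$$w_\pm=w\pm\ell(n^*-n)+\tilde O(N^{0.475}),$$
and these vectors are $O(\rho)$ by (4). Three measurements, made one after another, determine
$$|\Pi w_+|^2+|\Pi w_-|^2-2|\Pi w|^2=2\ell^2|n^*-n|^2+\tilde O(N^{1.075})$$
to within $\tilde O(N)$. Accept the candidate if the measured value is at most $4\ell^2\theta^2$.

Since $\ell^2\theta^2=N^{1.1}/\Lambda^2$, the test accepts when $|n^*-n|\le\theta$ and rejects when $|n^*-n|>2\theta$. Outside a negligible event, $\Lambda^{9d}=N^{o(1)}$ candidates suffice. Each costs time $O(N^{0.95})$. ∎

### 5.3 Extrapolation

*Proof of Theorem 9.* The procedure has two stages.

*Stage 1: from size $1$ to size $\rho$.* Given a short link $(L,O)$ with normal $n$, we first estimate $n\cdot P$. Let $\Psi$ be the distribution function of one coordinate of a sum of three mutations. Its derivative is bounded below on $[-\frac52,\frac52]$. For $x\in\{O,P\}$, the probability that $x$ beats a triple mutant of $L$ is
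$$\Psi\big(n\cdot x-g(L)\big)+O(N^{-0.8}),$$
and the argument lies in $[-2,2]$. Estimate both probabilities from $\lceil\rho\rceil$ samples, apply $\Psi^{-1}$ and subtract. By Hoeffding's inequality the result is
$$\alpha=n\cdot P+\tilde O(N^{-0.3}).\tag{5}$$

Start with $B=O$ and repeat the following $K$ times. Draw a short link at $O$, compute $\alpha$, transfer the link to $B$ with reading $s$, and move the new link by $\rho\alpha-s$.

Lemma 10 applies to $w=\rho\Pi P-B$. The neutral component of $B$ consists only of error terms. So at the end
$$B=\rho v+\tilde O(N^{0.4}),\qquad v=\Pi P.\tag{6}$$

*Stage 2: from size $\rho$ to size $N$.* Here $A$ chases $B$, which flees almost as fast. Put $\lambda=N/\rho$, start with $A=O$, and repeat:

1. Draw $K$ long links at $A$, one at a time, and transfer each to $B$. Let $s_{\max}$ be the largest absolute reading. If $s_{\max}\le\rho/\sqrt\Lambda$, return $A$.
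2. Draw long links $(L,A)$ until one has a reading $s$ with $|s|\ge s_{\max}/2$.
3. Find $(L^*,B)$ by Lemma 11.
4. Move $(L,A)$ by $\lambda s$, and move $(L^*,B)$ by $(\lambda-1)s$.

Let $w=B-A$, and assume inductively that $|w|=O(\rho)$. By (2) and (3), $s_{\max}$ lies between $0.9\|w\|$ and $\|w\|$, up to $\tilde O(N^{0.4})$. If the loop stops, then $|\Pi w|=O(\rho/\sqrt\Lambda)$. Otherwise $|\Pi w|\ge\rho/(2\sqrt\Lambda)$, step 2 ends within $K$ draws, and the chosen normal satisfies $|n\cdot w|\ge c|\Pi w|$.

The moves in step 4 have length $O(N)$. Their errors in Lemma 5 are $N^{1/2+o(1)}$, and the difference of the normals contributes $O(N\theta)$. Thus
$$A\leftarrow A+\lambda sn+O(N^{1/2+o(1)}),\qquad w\leftarrow w-sn+O(\rho/\Lambda).\tag{7}$$

The error in $w$ is small compared with $|\Pi w|$, so each pass shortens $\Pi w$ by a fixed factor. There are $O(\ln\Lambda)$ passes, the inductive assumption is maintained, and $\sum|s|=O(\rho)$. Step 4 therefore costs $O(\lambda\rho)=O(N)$ in total. Everything else costs $o(N)$.

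Summing (7) and using (6),
$$A=\lambda\,\Pi(w_{\rm start}-w_{\rm end})+\tilde O(N/\Lambda)=Nv+O(N/\sqrt\Lambda).$$

It remains to count registers. LINK needs four: the traveler, its partner and two spares. A measurement needs five besides the two individuals measured: the learner of a link, a copy of the pair, and two spares. The peak occurs during a measurement in Lemma 11, when $A,B,L,L^*$ are also held. The total is $4+2+5=11$. ∎

### 5.4 All Directions

The parity game has $2^{d-1}$ positive slices, so fourteen registers cannot keep a representative of each. They can still rebuild and report one in every round.

THEOREM 12. *There is an algorithm with population $14$ that reports, in round $k$, individuals $z_k$ and $z_{k,i}$ for $1\le i<k/2$. With probability one, round $k$ ends by time $O(2^k)$, and:*

1. *In every pie game, each point of the unit ball of $V$ is a limit point of $z_k/2^k$.*
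2. *In every flat pie game, there is a set of indices $i$ for which $z_{k,i}/2^k$ converges to a nonzero limit, and the directions of these limits are dense in the unit sphere of $V$. In particular, every component of $C^+$ eventually contains a sequence $(z_{k,i})_k$ whose margins are of order $2^k$ and whose terms beat all their predecessors.*

*Proof.* For part 1, apply EXTEND$(2^k)$ to a fresh mutant of $O$ in each round, with time limit $4^k$. The fresh mutant takes the place of the champion register. These mutants are almost surely dense in the unit ball.

For part 2, keep one permanent mutant $P$ of $O$. In a flat game $\mathcal N$ is finite, and almost surely the numbers $n\cdot P$, $n\in\mathcal N$, are distinct. They serve as names for the normals.

A *recipe* is a finite list of open intervals $I_j$ with rational endpoints and rational numbers $b_j$ with $\sum|b_j|\le1$. It is *valid* if the closure of each $I_j$ contains exactly one name $n_j\cdot P$, and this name lies in $I_j$.

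To execute a recipe, replace Stage 1 as follows. Start with $B=O$. For each $j$, draw short links at $O$ until $\alpha\in I_j$, transfer that link to $B$, and move it by $\rho b_j$. For a valid recipe and large $N$, estimate (5) identifies $n_j$ correctly, and Lemma 7 supplies it within $K$ draws. So (6) holds with $v=\sum b_jn_j$. Stage 2 then returns $Nv+o(N)$, and the total time is at most $CN$ with $C$ independent of the recipe. The directions of these vectors $v$ are dense, because $\mathcal N$ spans $V$.

Enumerate the recipes so that each occurs infinitely often. In round $k$, execute recipe $i$ with $N=2^{k-2i}$ and time limit $2^{k-i}$, reporting $O$ if the limit is reached. This takes total time $O(2^k)$. If recipe $i$ is valid and $2^i\ge C$, the Borel–Cantelli lemma gives $z_{k,i}/2^k\to4^{-i}v$. The last assertion follows as in the proof of Theorem 8. ∎

## 6. CONCLUSIONS

In pie games, lasting progress requires neither a growing archive nor one teacher for each dimension. Fourteen individuals attain the same linear order of progress as in a transitive game. The information they use lies at the boundary between winning and losing: a distant opponent on that boundary ranks nearby individuals by an almost linear function. Theorem 2 shows that a population of constant size cannot do without distant opponents in high dimension. In this sense the distinction that Funes and Pujals drew between single and separate populations is real, although their algorithm does not always succeed.

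Our results concern what is possible asymptotically. The speed depends on the game and on the first successful mutation, the transient may be enormous, and the champion is replaced only $O(\log t)$ times by time $t$. The algorithm also keeps a bounded number of counters and numerical variables, whose size and precision grow with time. We have not tried to minimize the number fourteen.

It remains open whether a constant population suffices with finite-state control, with noisy comparisons, or when the positive region varies from point to point.

## 7. REFERENCES

[1] A. Benford and P. K. Lehre. A general upper bound for the runtime of a coevolutionary algorithm on impartial combinatorial games. arXiv:2409.04177, 2024.

[2] R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

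[4] A. Brandenberger, I. Doron-Arad, and E. Mossel. Genetic algorithms with optimization guided operators. arXiv:2606.12279, 2026.

[5] D. Cliff and G. Miller. Tracking the Red Queen: Measurements of adaptive progress in co-evolutionary simulations. In *Third European Conference on Artificial Life*, LNCS 929, pages 200–218. Springer, 1995.

[6] E. D. de Jong. A monotonic archive for Pareto-coevolution. *Evolutionary Computation*, 15(1), 2007.

[7] E. D. de Jong and J. B. Pollack. Ideal evaluation from coevolution. *Evolutionary Computation*, 12(2), 2004.

[8] B. Doerr and C. Winzen. Reducing the arity in unbiased black-box complexity. arXiv:1203.4111, 2012.

[9] S. G. Ficici. Monotonic solution concepts in coevolution. In *Proceedings of GECCO 2005*.

[10] P. Funes and E. Pujals. Intransitivity revisited: Coevolutionary dynamics of numbers games. In *Proceedings of GECCO 2005*.

[11] S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bulletin International de l'Académie Polonaise des Sciences et des Lettres A*, 35:355–357, 1937.

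[12] P. K. Lehre. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. arXiv:2206.15238, 2022.

[13] P. K. Lehre and S. Lin. Towards runtime analysis of population-based co-evolutionary algorithms on sparse binary zero-sum games. In *Proceedings of AAAI 2025*.

[14] S. V. Sapunov. Directional movement of a collective of compassless automata on square lattice of width 2. arXiv:2309.00292, 2023.

[15] R. Storn and K. Price. Differential evolution: A simple and efficient heuristic for global optimization over continuous spaces. *Journal of Global Optimization*, 11:341–359, 1997.

[16] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15:262–278, 2009.

[17] R. Watson and J. B. Pollack. Coevolutionary dynamics in a minimal substrate. In *Proceedings of GECCO 2001*.

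[18] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.
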